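\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}

\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}
\def\bU{\mathbf{U}}\def\bV{\mathbf{V}}
\def\bK{\mathbf{K}}\def\bL{\mathbf{L}}\def\bG{\mathbf{G}}
\def\tX{\tilde{\mathbf{X}}}\def\tY{\tilde{\mathbf{Y}}}
\def\hU{\hat{\mathbf{U}}}\def\hV{\hat{\mathbf{V}}}
\def\E{\mathbb{E}}\def\PP{\mathbb{P}}
\def\db{\bar d}\def\DD{\mathsf{D}}
\def\calL{\mathcal{L}}

\begin{document}

\title{Sublinear Communication Does Not Help to Securely Convert Sources of Bounded Information Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties hold samples of a correlated source and wish to produce $n$ samples of another one. The conversion is secure against honest but curious parties if two Markov chains hold: given its own output, neither party knows anything more about the other output. The conversions that need no communication have been characterized for finite alphabets. This paper shows that $o(n)$ bits of communication achieve nothing more, whatever the number of rounds and of source samples. The result holds on countable alphabets if the given source has bounded information density, with public randomness allowed and errors measured per letter. For finite alphabets it yields a decidable dichotomy: either a perfect rule without messages performs the conversion, or every protocol with small error sends $\Omega(n)$ bits. Bounded information density cannot be replaced by finite entropy. For some sources of finite entropy, $O(\log^2 n)$ bits achieve a conversion that is impossible without messages.
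\end{abstract}

\section{Introduction}
The Markov lemma of Berger \cite{Berger} concerns a sequence drawn through a memoryless channel. It says that this sequence, its input and any side sequence fixed in advance look like a Markov chain. Ho \cite{Ho} proved a version for countable alphabets by means of unified typicality \cite{HY}, so that multiterminal coding theorems could be carried beyond finite alphabets. The hypothesis of the lemma is also the definition of secure sampling. Two parties who hold samples of a source $P$ have securely produced $(\bU,\bV)\sim Q^n$ if $\bV$ is a memoryless channel output of $\bU$ given everything that the first party knows, and the same holds in the other direction. We ask how much communication these two Markov chains force, and whether the answer survives on countable alphabets.

If communication is free, a source such as oblivious transfer can be converted into any finite target \cite{GMW}, \cite{Kilian}. The known converses then bound the number of source samples \cite{WW}, \cite{PP}. Under computational assumptions, pseudorandom correlation generators produce $n$ samples of useful targets with $o(n)$ bits \cite{BCG}. Their information-theoretic analogue has been studied mainly with no communication at all. Khorasgani, Maji and Nguyen \cite{KMN1}, \cite{KMN2} and Agarwal \emph{et al.} \cite{ANP} found spectral obstructions in that model, and Bhushan \emph{et al.} \cite{BMNP} showed that feasibility is decidable. Ishai \emph{et al.} \cite{IKNZ} allowed one message and gave constructions and lower bounds, which nearly match for the conversions they consider. Lower bounds that ignore security are surveyed in \cite{STW}. They give nothing when $Q$ can be obtained from $P$ by adding local noise. To our knowledge, it was not known whether sublinear communication can ever accomplish more than none.

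We show that it cannot, if $P$ has bounded information density. This condition holds whenever one alphabet of $P$ is finite. The messages can be removed without using more source samples, at the price of a small error per letter. For finite $P$ and $Q$, every obstruction to conversion without messages thus becomes a linear lower bound on interactive communication, even with unlimited samples. We also show that the theorem fails for some countable sources of finite entropy.

The difficulty is that $o(n)$ bits may affect all $n$ outputs at once, so they cannot be charged to individual letters. We make public a distant resampling of the execution. It reveals little about the real outputs. Nevertheless, a Markov lemma shows that it allows these outputs to be recovered from slightly perturbed samples, and the perturbation can be chosen to erase the effect of the transcript.

Section~\ref{se:model} describes the model. Section~\ref{se:statements} states the results, Section~\ref{se:lemmas} collects the tools, and Sections~\ref{se:proof1}--\ref{se:proof4} contain the proofs. Logarithms are natural.

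\section{Secure Conversion}\label{se:model}
A \emph{source} is a distribution $P$ on a product $\mathcal X\times\mathcal Y$ of finite or countably infinite alphabets, with positive marginals. Its support is a bipartite graph. Let $J(x)$ and $J(y)$ be the connected components containing $x$ and $y$. Then $J(X)=J(Y)$ is the common part of the source \cite{GK}. The conditional distribution $P^j$ given $J=j$ is a \emph{component} of $P$, and $P$ is \emph{connected} if it has only one. We say that $P$ has \emph{bounded information density} if, for some finite $C$,
\begin{equation}\label{eq:bounded}
P(x,y)\le C\,P(x)P(y)\qquad\text{for all }x,y.
\end{equation}
The kernel $T_P(x,x')=\sum_yP(y|x)P(x'|y)$ is reversible and positive semidefinite on $L^2(P_X)$. The target $Q$ is a source on $\mathcal U\times\mathcal V$, and $T_Q$ is defined in the same way.

We write $\PP_{Z|S}$ for a conditional law, $\|\mu-\nu\|$ for the $\ell_1$ distance, and $R^n$ for $n$ memoryless uses of a channel $R$. Let $d$ be the fraction of positions in which two sequences of length $n$ differ. Let $\db(\mu,\nu)$ be the least value of $\E d$ over all couplings of $\mu$ and $\nu$. This metric is jointly convex and is not increased by memoryless channels. In terms of the marginals $\mu_j$ and $\nu_j$,
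\begin{equation}\label{eq:dbar}
\frac1{2n}\sum_{j=1}^n\|\mu_j-\nu_j\|\le\db(\mu,\nu)\le\frac12\|\mu-\nu\|.
\end{equation}
Marton's inequality \cite{Marton} states that, for every product distribution $\nu$,
\begin{equation}\label{eq:marton}
\db(\mu,\nu)\le\sqrt{D(\mu\|\nu)/(2n)}.
\end{equation}

In an \emph{$(N,n)$ protocol}, Alice and Bob receive $\bX$ and $\bY$, where $(\bX,\bY)\sim P^N$. They also have a public coin and private coins $\omega_A,\omega_B$, all independent and of unlimited length. They exchange messages in any finite number of rounds. The transcript $M$ consists of the public coin and the messages. The \emph{views} are $A=(\bX,\omega_A,M)$ and $B=(\bY,\omega_B,M)$. Alice outputs a function $\bU\in\mathcal U^n$ of $A$, and Bob outputs a function $\bV\in\mathcal V^n$ of $B$. A value of $M$ imposes one condition on $(\bX,\omega_A)$ and one on $(\bY,\omega_B)$, so we have the Markov chain
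\begin{equation}\label{eq:rectangle}
\omega_A-(\bX,M)-(\bY,M)-\omega_B .
\end{equation}

\medskip
\begin{definition}\label{df:error}
The \emph{cost} of a protocol is $n^{-1}I(\bX,\bY;M)$. Its \emph{error} is the largest of
\[
\db(\PP_{\bU},Q_U^n),\qquad \db(\PP_{\bV},Q_V^n),\qquad
\E\,\db\big(\PP_{\bV|A},Q^n(\cdot|\bU)\big),\qquad
\E\,\db\big(\PP_{\bU|B},Q^n(\cdot|\bV)\big).
\]
A protocol is \emph{silent} if it sends no messages. A \emph{perfect reduction} is a silent protocol with $n=1$, error $0$ and no public coin.
\end{definition}
\medskip

Both measures are lenient, which strengthens the lower bounds. The cost is at most the expected number of bits sent per output letter. The usual simulation definition of statistical security asks that $(A,\bU,\bV)$ be within total variation $\epsilon$ of a triple in which $(\bU,\bV)\sim Q^n$ and $A$ is generated from $\bU$, and likewise for $B$. By \eqref{eq:dbar}, it implies error at most $2\epsilon$. If instead $D(\PP_{\bU\bV}\|Q^n)$, $I(A;\bV|\bU)$ and $I(B;\bU|\bV)$ are at most $\epsilon n$, then the error is at most $\sqrt\epsilon$ by \eqref{eq:marton}.

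\section{Main Results}
\subsection{Removing the Communication}\label{se:statements}
The central result is the following theorem. It is proved in Section~\ref{se:proof1}.

\medskip
\begin{theorem}\label{th:main}
Let $P$ and $Q$ be sources on countable alphabets, and let $P$ satisfy \eqref{eq:bounded}. For every $\gamma>0$ there is an $\epsilon>0$ such that the following holds for all $N$ and $n$. If some $(N,n)$ protocol has cost and error at most $\epsilon$, then some silent $(N,n)$ protocol has error at most $\gamma$.
\end{theorem}

\medskip\noindent\textbf{Remarks:}
\begin{itemize}
\item[i)] The number $\epsilon$ depends only on $P$, $Q$ and $\gamma$. In particular, $N$ may grow arbitrarily fast with $n$. No entropy is assumed to be finite.
\item[ii)] Since $N$ and $n$ are unchanged, communication of vanishing rate does not raise the conversion rate $n/N$ under the error criterion of Definition~\ref{df:error}.
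\item[iii)] Suppose that a silent protocol keeps only one output position, chosen uniformly by the public coin. By \eqref{eq:dbar}, its error does not increase. For $n=1$ the error is a total variation distance, so we obtain a statistically secure conversion in the usual sense.
\end{itemize}

\medskip
For finite alphabets the conclusion can be made exact. Let $P^*$ be the connected source that consists of one independent sample from each component of $P$. Thus $P^*=P$ if $P$ is connected.

\medskip
\begin{theorem}\label{th:dichotomy}
Let $P$ and $Q$ have finite alphabets. Exactly one of the following holds.
\begin{itemize}
\item[(a)] Every component of $Q$ is produced by a perfect reduction from finitely many samples of $P^*$. In this case, for every $n$, there are silent protocols from $P$ to $Q$ with arbitrarily small error.
\item[(b)] There is a $c>0$ such that, for all $N$ and $n$, every $(N,n)$ protocol with error at most $c$ has cost greater than $c$. In particular, it sends more than $cn$ bits on average.
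\end{itemize}
If $P$ and $Q$ are rational, an algorithm decides which alternative holds.
\end{theorem}
\medskip

The spectral condition in the next corollary was known to exclude conversion without messages \cite{KMN1}--\cite{ANP}.

\medskip
\begin{corollary}\label{co:spectral}
Let $P$ and $Q$ have finite alphabets. If some nonzero eigenvalue of $T_Q$ is not a product of eigenvalues of $T_P$, then alternative (b) holds.
\end{corollary}
\begin{IEEEproof}
Assume (a), and let $T_Q\psi=\lambda\psi$ with $\lambda>0$. We may take $\psi\ne0$ to be supported on one component of $Q$. Put $\chi(v)=\sum_uQ(u|v)\psi(u)$. A perfect reduction for that component satisfies $\E[\psi(U)|B]=\chi(V)$ and $\E[\chi(V)|A]=\lambda\psi(U)$. The left sides are functions of $\bY$ and of $\bX$, respectively. Hence $\psi(U)$ is a function of $\bX$, and it is an eigenfunction of a tensor power of $T_{P^*}$ with eigenvalue $\lambda$.
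\end{IEEEproof}
\medskip

For example, let $P$ and $Q$ be pairs of uniform signs with correlations $\rho,\rho'\in(0,1)$. If $\rho'=\rho^k$ for a positive integer $k$, then multiplying $k$ samples is a perfect reduction. For every other $\rho'$, secure conversion needs $\Omega(n)$ bits, although insecure conversion is free when $\rho'<\rho$. As a second example, consider oblivious linear evaluation over $\mathbb F_q$. Here Alice holds $(a,b)$ and Bob holds $(x,y)$, uniformly subject to $b+y=ax$. The eigenvalues are $1$, $1/q$ and $0$. Conversion between fields of different characteristic therefore needs $\Omega(n)$ bits in both directions.

The next theorem shows that finite entropy, the usual substitute for a finite alphabet, is not enough for Theorem~\ref{th:main}.

\medskip
\begin{theorem}\label{th:counter}
Let $Q$ be a connected source on finite alphabets with $Q\ne Q_UQ_V$. There is a source $P$ on countable alphabets with $H(P)<\infty$ that has the following two properties. There are $(n^4,n)$ protocols that send $O(\log^2n)$ bits and have error tending to $0$. The errors of all silent protocols are bounded below by a positive constant.
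\end{theorem}

\subsection{Some Lemmas}\label{se:lemmas}
We begin with a lemma of Markov type. In contrast to \cite{Berger} and \cite{Ho}, the channel is only approximately memoryless, and the side information need not be a sequence of length $n$. The lemma says that the channel output identifies the input, if it is combined with any side information that predicts the output in nearly the same way as the original one.

\medskip
\begin{lemma}\label{lm:markov}
Let $R$ be a channel from $\mathcal U$ to a finite set $\calL$. Let $F\subset\mathcal U$ be a finite nonempty set on which the rows $R(\cdot|u)$ are distinct. For every $\gamma>0$ there is a $\beta>0$, independent of $n$, with the following property. Suppose that $\bU-S-\bL$ is a Markov chain and
\[
\E\,\db\big(\PP_{\bL|S},R^n(\cdot|\bU)\big)\le\beta,\qquad
I(S;\bL|S')\le\beta n,\qquad I(S';\bL|S)\le\beta n .
\]
Then some function $\hU$ of $(S',\bL)$ satisfies
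$\E d(\bU,\hU)\le\gamma+n^{-1}\sum_j\Pr\{U_j\notin F\}$.
\end{lemma}
\begin{IEEEproof}
Let $\phi(s)=h_2(s)+s\log|\calL|$, where $h_2$ is the binary entropy. Consider a distribution $\mu$ on $\calL^n$ and a product distribution $\nu$ with $\db(\mu,\nu)=s$. Apply Fano's inequality at each position of an optimal coupling. By concavity of $\phi$,
\[
|H(\mu)-H(\nu)|\le n\phi(s),\qquad \sum_j|H(\mu_j)-H(\nu_j)|\le n\phi(s).
\]
Hence $\sum_jI(L_j;L_{<j})\le2n\phi(s)$ under $\mu$. Pinsker's inequality and \eqref{eq:dbar} give
\[
\frac1n\sum_j\E_\mu\|\mu_{L_j|L_{<j}}-\nu_j\|\le\Phi(s):=2\sqrt{\phi(s)}+2s .
\]
We use this for each value of $(S,\bU)$, with $\mu=\PP_{\bL|S}$ and $\nu=R^n(\cdot|\bU)$. The function $\Phi$ is concave, so the average of the bound is at most $\max_{s\le\beta}\Phi(s)$.

By the chain rule and Pinsker's inequality, both $\PP_{L_j|S,L_{<j}}$ and $\PP_{L_j|S',L_{<j}}$ are within $\sqrt{2\beta}$ of $\PP_{L_j|S,S',L_{<j}}$, in expectation and on average over $j$. Therefore
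\begin{equation}\label{eq:predict}
\frac1n\sum_j\E\big\|\PP_{L_j|S',L_{<j}}-R(\cdot|U_j)\big\|\le\max_{s\le\beta}\Phi(s)+2\sqrt{2\beta}.
\end{equation}
Let $\hat U_j$ be a letter of $F$ whose row is nearest to $\PP_{L_j|S',L_{<j}}$. If $U_j\in F$ and $\hat U_j\ne U_j$, then the distance in \eqref{eq:predict} is at least half the least distance between two rows indexed by $F$. The right side of \eqref{eq:predict} tends to $0$ with $\beta$, so Markov's inequality completes the proof.
\end{IEEEproof}
\medskip

The \emph{truncation} of a sequence to a finite set replaces every letter outside the set by a new symbol $*$. The next lemma shows that security tolerates a little extra information about a truncated output.

\medskip
\begin{lemma}\label{lm:side}
Consider a protocol with error at most $\epsilon$ and a further random variable $Z$. Let $\bU^\circ$ be the truncation of $\bU$ to a finite set $F$. Then
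\[
\E\,\db\big(\PP_{\bU|B,Z},Q^n(\cdot|\bV)\big)\le
\epsilon+\frac1n\sum_j\Pr\{U_j\notin F\}+\sqrt{\frac{I(\bU^\circ;Z|B)}{2n}} .
\]
The same holds with the parties exchanged.
\end{lemma}
\begin{IEEEproof}
Let $\nu_B$ be the truncation of $Q^n(\cdot|\bV)$. It is a product distribution. From $(B,\bU^\circ)$ alone, generate $\bU^*$ with $\PP_{\bU^*|B}=\nu_B$ and $\E d(\bU^\circ,\bU^*)\le\epsilon$. Then
\[
\E D(\PP_{\bU^*|B,Z}\|\nu_B)=I(\bU^*;Z|B)\le I(\bU^\circ;Z|B).
\]
By \eqref{eq:marton} and the triangle inequality, $\E\,\db(\PP_{\bU^\circ|B,Z},\nu_B)$ is at most the sum of the first and third terms in the claim. A coupling of the truncated sequences lifts to a coupling of the full ones. A new disagreement can appear only at a position where $U_j\notin F$.
\end{IEEEproof}
\medskip

The following two lemmas have constants that do not depend on $N$. The first is an entropic form of reverse hypercontractivity \cite{MOS}, proved by a sequential coupling as in \cite{Marton}. The second is an entropic form of hypercontractivity \cite{AG}, \cite{Nair}.

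\medskip
\begin{lemma}\label{lm:coupling}
Let $\nu=\prod_{i=1}^N\nu_i$ be a product distribution on countable alphabets, and let $0<\delta<1$. Let $\kappa^0$ be the channel that, independently for each $i$, keeps the $i$th letter with probability $1-\delta$ and otherwise redraws it from $\nu_i$. For every $\mu$ with $D(\mu\|\nu)<\infty$, there is a channel $\kappa$ that maps $\mu$ to $\nu$ and satisfies
\[
D(\kappa\|\kappa^0|\mu)\le\frac2\delta D(\mu\|\nu).
\]
\end{lemma}
\begin{IEEEproof}
First let $N=1$. The channel keeps a letter $a$ with probability $s(a)=(1-\delta)\min\{1,\nu(a)/\mu(a)\}$. Otherwise it draws from
\[
\zeta=\big(\delta\nu+(1-\delta)(\nu-\mu)^+\big)/z,\qquad z=\sum_a\mu(a)(1-s(a))\ge\delta .
\]
The output law is $(1-\delta)\min\{\mu,\nu\}+z\zeta=\nu$. Revealing whether the letter was kept can only increase the divergence. We bound the two resulting divergences by $\chi^2$ and obtain
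\begin{align*}
D(\kappa\|\kappa^0|\mu)&\le\sum_a\mu(a)\frac{(1-\delta-s(a))^2}{\delta(1-\delta)}+z\chi^2(\zeta\|\nu)\\
&\le\frac1\delta\sum_a\frac{(\mu(a)-\nu(a))^2}{\max\{\mu(a),\nu(a)\}}\le\frac2\delta D(\mu\|\nu).
\end{align*}
The last step uses $r\log r-r+1\ge(r-1)^2/(2\max\{r,1\})$.

For general $N$, apply this channel at position $i$ with $\mu(\cdot|a_{<i})$ in place of $\mu$. Given all earlier inputs and outputs, the $i$th output has law $\nu_i$. So the output sequence has law $\nu$, and the bounds add up by the chain rule.
\end{IEEEproof}

\medskip
\begin{lemma}\label{lm:contraction}
Let $0<\delta\le1$ and $0<\eta\le1/2$. Let $\nu$ be the law of independent pairs $(Z_i,\Theta_i)$, $1\le i\le N$, on countable alphabets. Suppose that, for some distributions $\sigma_i,p_i$ and channels $\tau_i$,
\[
\nu_i(\theta|z)=(1-\delta)\sigma_i(\theta)+\delta\tau_i(\theta|z),\qquad
|\tau_i(\theta|z)-p_i(\theta)|\le\eta\,p_i(\theta).
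\]
Then every $\mu$ with $D(\mu\|\nu)<\infty$ satisfies
\[
D(\mu_\Theta\|\nu_\Theta)\le4\delta\eta^2D(\mu_Z\|\nu_Z)+2D(\mu_{\Theta|Z}\|\nu_{\Theta|Z}|\mu_Z).
\]
\end{lemma}
\begin{IEEEproof}
First let $N=1$, and let $\mu'$ be the output law of $\nu_{\Theta|Z}$ on the input $\mu_Z$. The variational formula for divergence gives
\[
D(\mu_\Theta\|\nu_\Theta)=D(\mu_\Theta\|\mu')+\E_{\mu_\Theta}\log\frac{\mu'}{\nu_\Theta}
\le2D(\mu_\Theta\|\mu')+\log\big(1+\chi^2(\mu'\|\nu_\Theta)\big).
\]
By data processing, $D(\mu_\Theta\|\mu')$ is at most the conditional divergence in the claim. Moreover, $|\mu'-\nu_\Theta|\le\delta\eta\|\mu_Z-\nu_Z\|\,p$ and $\nu_\Theta\ge\delta p/2$ pointwise. With Pinsker's inequality,
\[
\chi^2(\mu'\|\nu_\Theta)\le2\delta\eta^2\|\mu_Z-\nu_Z\|^2\le4\delta\eta^2D(\mu_Z\|\nu_Z).
\]
This proves the case $N=1$. In general, the claim is equivalent to
\[
(2-4\delta\eta^2)D(\mu_Z\|\nu_Z)+D(\mu_\Theta\|\nu_\Theta)\le2D(\mu\|\nu).
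\]
Apply this at position $i$ given $(Z_{<i},\Theta_{<i})$, and sum over $i$. The right sides add up to $2D(\mu\|\nu)$. By convexity, the terms on the left do not increase when we condition on $Z_{<i}$ alone and on $\Theta_{<i}$ alone, respectively.
\end{IEEEproof}
\medskip

Call $Q$ \emph{reduced} if the distributions $Q(\cdot|u)$ are distinct and the distributions $Q(\cdot|v)$ are distinct. The last lemma says that a long chain nearly forgets a letter of $P$, while it never completely forgets a letter of a reduced $Q$.

\medskip
\begin{lemma}\label{lm:chain}
(i) If $P$ satisfies \eqref{eq:bounded}, then for every $\eta>0$ there is a $t\ge1$ such that
\[
|T_P^t(k,x)-P^{J(k)}(x)|\le\eta\,P^{J(k)}(x)\qquad\text{for all }k,x\in\mathcal X.
\]
(ii) If $Q$ is reduced and $t\ge1$, then each of the channels $T_Q^t$ and $Q_{U|V}T_Q^t$ has distinct rows.
\end{lemma}
\begin{IEEEproof}
(i) Summing \eqref{eq:bounded} over a component shows that its probability is at least $1/C$. So there are finitely many components. Each of them satisfies \eqref{eq:bounded}, and we may assume that $P$ is connected. The densities $r_x=T_P(x,\cdot)/P(\cdot)$ are bounded by $C$. Hence $T_P$ is a Hilbert--Schmidt operator and $\|r_x-1\|_2^2\le C$. By connectedness the eigenvalue $1$ is simple, so $T_P$ has norm $\lambda<1$ on functions of mean zero. Therefore
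\[
\big|T_P^{t+2}(k,x)/P(x)-1\big|=\big|\langle r_k-1,T_P^t(r_x-1)\rangle\big|\le C\lambda^t .
\]

(ii) Let $\Pi:L^2(Q_U)\to L^2(Q_V)$ be conditional expectation. Then $T_Q=\Pi^*\Pi$ and $\ker T_Q^t=\ker\Pi$. Put $e_u=1_{\{u\}}/Q(u)$ and $e_v=1_{\{v\}}/Q(v)$. The rows in question have densities $T_Q^te_u$ and $T_Q^t\Pi^*e_v$. Since $Q$ is reduced, the functions $\Pi e_u$ are distinct, which settles the first channel. The functions $\Pi^*e_v$ are also distinct and are orthogonal to $\ker\Pi$, which settles the second.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:main}}\label{se:proof1}
We may assume that $Q$ is reduced. Indeed, merge the letters that have the same conditional distribution, and denote the classes by $\bar u$ and $\bar v$. Then $Q(u,v)=\bar Q(\bar u,\bar v)Q(u|\bar u)Q(v|\bar v)$, where $\bar Q$ is reduced. Merging the outputs turns a protocol for $Q$ into one for $\bar Q$. Applying $Q(u|\bar u)$ and $Q(v|\bar v)$ privately turns a protocol for $\bar Q$ into one for $Q$. Neither operation increases the error.

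For reduced $Q$ we construct a silent protocol with error at most $9\gamma$ and no private coins. The constants are chosen in the following order.
\begin{enumerate}
\item Choose finite sets $F_U\subset\mathcal U$ and $F_V\subset\mathcal V$ of $Q$-probability at least $1-\gamma$. Let $b=\log(1+\max\{|F_U|,|F_V|\})$.
\item Choose $0<\eta\le1/2$ with $\eta b\le\gamma^2$, and take $t$ from Lemma~\ref{lm:chain}(i).
\item Truncate the outputs of $T_Q^t$ and $Q_{U|V}T_Q^t$ to obtain channels $R$ and $R'$ with a finite output alphabet $\calL$. By Lemma~\ref{lm:chain}(ii), we can do this so that $R$ has distinct rows on $F_U$ and $R'$ has distinct rows on $F_V$.
\item Take $\beta$ from Lemma~\ref{lm:markov}, valid for both $R$ and $R'$. Choose $0<\delta<1$ with $\delta\log|\calL|\le\beta/2$.
\end{enumerate}
Finally, let $\epsilon$ be sufficiently small, and consider a protocol with cost and error at most $\epsilon$. The constants in $O(\epsilon n)$ depend only on the choices above.

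\medskip\noindent\emph{Step 1: A distant resampling.}
Start from the views $A_0=A$ and $B_0=B$. For $s=1,\dots,t$, draw $B_s$ from $\PP_{B|A}(\cdot|A_{s-1})$, and then draw $A_s$ from $\PP_{A|B}(\cdot|B_s)$. This gives a Markov chain
\[
B_0-A_0-B_1-A_1-\cdots-B_t-A_t
\]
in which every adjacent pair is distributed as the two real views. All these views contain the same $M$. Let $\bK\in\mathcal X^N$ be the samples in $A_t$. Let $\bL\in\calL^n$ be the truncated output of $A_t$, and put $W=(M,\bK,\bL)$.

By \eqref{eq:rectangle}, the private coin in each view is independent of the rest of the chain, given the samples in that view and $M$. Thus $\PP_{\bL|A}=\PP_{\bL|\bX,M}$ and $\PP_{\bL|B}=\PP_{\bL|\bY,M}$. At each step of the chain, the law of the next output is on average within $\epsilon$ of a memoryless channel applied to the present output. We add these errors by induction from the end of the chain, using the convexity and contraction of $\db$. This gives
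\begin{equation}\label{eq:L}
\E\,\db\big(\PP_{\bL|\bX,M},R^n(\cdot|\bU)\big)\le2t\epsilon,\qquad
\E\,\db\big(\PP_{\bL|\bY,M},(R')^n(\cdot|\bV)\big)\le(2t+1)\epsilon .
\end{equation}

Given $M$, the samples along the chain also form a Markov chain. Its kernels are $\PP_{\bY|\bX,M}$ and $\PP_{\bX|\bY,M}$. Their average divergences from the memoryless kernels of $P$ are $I(\bY;M|\bX)$ and $I(\bX;M|\bY)$, and both are at most $\epsilon n$. Define
\[
P_k(x,y)=T_P^t(k,x)P(y|x).
\]
Read the chain backwards from $\bK$, and then forwards from $\bX$. The chain rule and data processing give
\begin{align}
\E D\Big(\PP_{\bX\bY|W}\,\Big\|\,\prod_iP_{K_i}\Big)&\le(2t+1)\epsilon n,\label{eq:back}\\
\E D\Big(\PP_{\bK|\bX,M}\,\Big\|\,\prod_iT_P^t(X_i,\cdot)\Big)&\le2t\epsilon n.\label{eq:forward}
\end{align}
By the choice of $t$,
\begin{equation}\label{eq:sandwich}
(1-\eta)P^{J(k)}\le P_k\le(1+\eta)P^{J(k)} .
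\end{equation}

\medskip\noindent\emph{Step 2: Restoring independence between positions.}
For each value of $W$, apply Lemma~\ref{lm:coupling} to the two distributions in \eqref{eq:back}. We obtain $(\tX,\tY)$, generated from $(\bX,\bY,W)$ alone, whose conditional law given $W$ is exactly $\prod_iP_{K_i}$.

We compare $(\bK,\bX,\bY,\tX,\tY)$ with a memoryless law $\nu$. Under $\nu$, we have $K_i\sim P_X$ and $(X_i,Y_i)\sim P_{K_i}$. The pair $(\tilde X_i,\tilde Y_i)$ equals $(X_i,Y_i)$ with probability $1-\delta$, and is otherwise a fresh draw from $P_{K_i}$. Note that $\nu$ is invariant under exchanging the two pairs.

For lists $Z,Z'$ of these five sequences and any further variable $S$, write
\[
\DD(Z|Z';S)=\E D\big(\PP_{Z|Z',S}\,\|\,\nu_{Z|Z'}\big).
\]
This quantity is nonnegative and obeys the chain rule. It also satisfies $I(Z;S|Z',S')\le\DD(Z|Z';S,S')$. By \eqref{eq:back} and Lemma~\ref{lm:coupling},
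\begin{equation}\label{eq:small}
\DD(\bX,\bY,\tX,\tY|\bK;M,\bL)\le(1+2/\delta)(2t+1)\epsilon n=O(\epsilon n).
\end{equation}
The pair $(\bK,M)$ has the law of $(\bX,M)$, so $I(\bK;M,\bL)\le\epsilon n+n\log|\calL|$. Adding this to \eqref{eq:small} gives
\begin{equation}\label{eq:total}
\DD(\bK,\bX,\bY,\tX,\tY;M,\bL)\le n\log|\calL|+O(\epsilon n).
\end{equation}

\medskip\noindent\emph{Step 3: Recovering the outputs.}
Under $\nu$ and given $X_i=x$, the channel from $K_i$ to $\tilde X_i$ is $(1-\delta)1_{\{x\}}+\delta T_P^t(K_i,\cdot)$. It satisfies the hypothesis of Lemma~\ref{lm:contraction} with $p_i=P_X^{J(x)}$. We apply that lemma for each value of $(\bX,M,\bL)$. Since $4\eta^2\le1$, \eqref{eq:small} and \eqref{eq:total} give
\begin{align*}
I(\tX;\bL|\bX,M)&\le\DD(\tX|\bX;M,\bL)\\
&\le\delta\,\DD(\bK|\bX;M,\bL)+2\,\DD(\tX|\bK,\bX;M,\bL)\\
&\le\delta n\log|\calL|+O(\epsilon n)\le\beta n .
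\end{align*}
By the symmetry of $\nu$, the same argument gives $I(\bX;\bL|\tX,M)\le\beta n$. By \eqref{eq:sandwich}, it also gives both bounds for $\bY$ and $\tY$.

Together with \eqref{eq:L}, these are the hypotheses of Lemma~\ref{lm:markov}. For Alice we take $S=(\bX,M)$ and $S'=(\tX,M)$, and for Bob we take $S=(\bY,M)$ and $S'=(\tY,M)$. On average, at most a fraction $\gamma+\epsilon$ of the letters of $\bU$ lie outside $F_U$, and likewise for $\bV$. Hence there are functions $\hU$ of $(\tX,W)$ and $\hV$ of $(\tY,W)$ with
\begin{equation}\label{eq:recover}
\E d(\bU,\hU)\le3\gamma,\qquad \E d(\bV,\hV)\le3\gamma .
\end{equation}

\medskip\noindent\emph{Step 4: The silent protocol.}
By \eqref{eq:sandwich}, we have $P_k=(1-\eta)P^{J(k)}+\eta P_k'$ for some distribution $P_k'$. The parties receive $(\bX',\bY')\sim P^N$. Both know the labels $J(X_i')=J(Y_i')$, and they proceed as follows.
\begin{enumerate}
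\item With the public coin, they draw $W$ from its law conditioned on $J(K_i)=J(X_i')$ for all $i$.
\item With the public coin and independently for each $i$, they set $G_i=\emptyset$ with probability $1-\eta$. Otherwise they draw a pair $G_i$ from $P'_{K_i}$.
\item They set $(\tilde X_i,\tilde Y_i)=(X_i',Y_i')$ if $G_i=\emptyset$, and $(\tilde X_i,\tilde Y_i)=G_i$ otherwise.
\item Alice outputs $\hU(\tX,W)$ and Bob outputs $\hV(\tY,W)$.
\end{enumerate}
Since $\bK\sim P_X^N$, the triple $(W,\tX,\tY)$ has the same law as in Step~2. Given this triple, the $G_i$ are independent. Each $G_i$ is either $\emptyset$ or $(\tilde X_i,\tilde Y_i)$, and by \eqref{eq:sandwich},
\begin{equation}\label{eq:flag}
\Pr\{G_i\ne\emptyset\,|\,W,\tX,\tY\}\le1-\frac{1-\eta}{1+\eta}\le2\eta .
\end{equation}
We use this conditional law to adjoin $\bG$ to the variables of Steps~1--3. The law of $\tX$ given Bob's whole view in the silent protocol depends only on $(\tY,W,\bG)$. So we may treat this triple as his view, and similarly for Alice.

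\medskip\noindent\emph{Step 5: Security.}
Let $\bU^\circ$ be the truncation of $\bU$ to $F_U$, so that $H(\bU^\circ)\le nb$. Given $(\bY,M)$, the coin $\omega_B$ is independent of $(\bU,W,\tY,\bG)$. Given $(\bK,M)$, the sequence $\bL$ is independent of $(A,B)$. Hence
\begin{equation}\label{eq:three}
I(\bU^\circ;W,\tY,\bG|B)=I(\bU^\circ;\bK|\bY,M)+I(\bU^\circ;\tY|\bY,W)+I(\bU^\circ;\bG|\bY,\tY,W).
\end{equation}

Consider the first term. Under $\nu$ and given $Y_i$, the channel from $X_i$ to $K_i$ is $T_P^t$, by reversibility. In the actual chain, $\bK$ is independent of $(\bY,\bU)$ given $(\bX,M)$. Lemma~\ref{lm:contraction} with $\delta=1$ and \eqref{eq:forward} therefore give
\begin{align*}
I(\bU^\circ;\bK|\bY,M)&\le\DD(\bK|\bY;M,\bU^\circ)\\
&\le4\eta^2I(\bX;M,\bU^\circ|\bY)+2\,\DD(\bK|\bX,\bY;M,\bU^\circ)\le4\eta^2nb+O(\epsilon n).
\end{align*}

For the second term, recall that $\tY$ is generated from $(\bX,\bY,W)$, and note that $\nu_{\tY|\bK,\bX,\bY}$ does not depend on $\bX$. By \eqref{eq:small},
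\[
I(\bU^\circ;\tY|\bY,W)\le I(\bX;\tY|\bY,W)\le\DD(\tY|\bK,\bX,\bY;M,\bL)=O(\epsilon n).
\]

For the third term, let $\mathcal E$ be a random set, independent of everything else, that contains each position independently with probability $2\eta$. By \eqref{eq:flag}, $\bG$ can be generated from $(\mathcal E,\tX_{\mathcal E},\tY,\bK)$. For any law $\mu$ and any product law $\pi$, the chain rule and convexity give the Shearer-type inequality
$\E D(\mu_{\mathcal E}\|\pi_{\mathcal E})\le2\eta D(\mu\|\pi)$.
We use it with $\mu=\PP_{\tX|\bY,\tY,W,\bU^\circ}$ and $\pi=\nu_{\tX|\bK,\bY,\tY}$. Then
\begin{align*}
I(\bU^\circ;\bG|\bY,\tY,W)&\le I(\bU^\circ;\tX_{\mathcal E}|\bY,\tY,W,\mathcal E)\\
&\le2\eta\,\DD(\tX|\bK,\bY,\tY;M,\bL,\bU^\circ)\\
&\le2\eta\big(nb+\DD(\tX|\bK,\bY,\tY;M,\bL)\big)\le2\eta nb+O(\epsilon n).
\end{align*}

Thus \eqref{eq:three} is at most $4\eta bn+O(\epsilon n)\le5\gamma^2n$. By Lemma~\ref{lm:side},
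\[
\E\,\db\big(\PP_{\bU|B,\tY,W,\bG},Q^n(\cdot|\bV)\big)\le2\epsilon+\gamma+\sqrt{5/2}\,\gamma\le3\gamma .
\]
By \eqref{eq:recover}, replacing $\bU$ by $\hU$ and $\bV$ by $\hV$ adds at most $6\gamma$. Since $\hV$ is a function of $(\tY,W)$, convexity then allows us to drop $B$ from the conditioning. We obtain
\[
\E\,\db\big(\PP_{\hU|\tY,W,\bG},Q^n(\cdot|\hV)\big)\le9\gamma .
\]
The bound for Alice's view follows in the same way. In her case the first term of \eqref{eq:three} vanishes, because $\bK$ is independent of $B$ given $(\bX,M)$. Finally, by \eqref{eq:recover}, the laws of $\hU$ and $\hV$ are within $\epsilon+3\gamma$ of $Q_U^n$ and $Q_V^n$ in $\db$. So the silent protocol has error at most $9\gamma$. As $\gamma$ is arbitrary, the theorem follows.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:dichotomy}}\label{se:proof2}
Assume (a). The parties choose the components of the $n$ outputs with the public coin. They group their samples by component to form samples of $P^*$, and they apply the perfect reductions. The probability of running out of samples tends to $0$ as $N\to\infty$. This proves the second assertion in (a), and it excludes (b).

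Now assume that (b) fails. As before, we may take $Q$ to be reduced. Theorem~\ref{th:main} gives silent protocols with arbitrarily small error. The passage from these to a perfect reduction follows \cite{KMN1}--\cite{BMNP} and the junta argument of Kindler and Safra \cite{KS}. We include it so that no translation between definitions is needed.

By Section~\ref{se:proof1} and Remark~iii), for every $\gamma$ there is a silent protocol with $n=1$, no private coins and error at most $\gamma$. We may run it on samples of $P^*$, letting the public coin select one component from each sample. Each value of the coin then determines output functions $f(\bX)$ and $g(\bY)$. The quantity
\[
e(f,g)=\E\|\PP_{g|\bX}-Q(\cdot|f)\|+\E\|\PP_{f|\bY}-Q(\cdot|g)\|
\]
has average at most $4\gamma$ over the coin. Fix a component of $Q$, of probability $q$, and let $\gamma\le q/4$. For a set of coin values of probability at least $q/4$, the function $f$ falls in this component with probability at least $q/2$. One of these values has $e\le16\gamma/q$. So there are such pairs $(f,g)$ with arbitrarily small $e$. All constants below depend only on $P$ and $Q$.

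Let $\psi$ be a nonconstant eigenfunction of $T_Q$ with eigenvalue $\lambda>0$, and put $h=\psi\circ f$. The definition of $e$ gives $\|T_{P^*}^{\otimes N}h-\lambda h\|_2=O(\sqrt e)$. Say that a function has degree at most $r$ if it is a sum of functions of at most $r$ samples. Since $P^*$ is connected, there is an $r$, independent of $N$, such that $T_{P^*}^{\otimes N}$ has norm at most $\lambda/2$ on the orthogonal complement of these functions. This complement is invariant. Hence $h$ is at distance $\xi=O(\sqrt e)$ from its projection $h_r$ onto degree at most $r$.

We use the following hypercontractive inequality \cite[Theorem~10.21]{OD}. If all letters of a finite product space have probability at least $p$, then every function $\varphi$ of degree at most $r$ satisfies $\|\varphi\|_4\le\Lambda\|\varphi\|_2$, where $\Lambda=(9/p)^{r/4}$.

Let $\Delta_Ih$ be the change in $h$ when the samples in a set $I$ are redrawn. Let $a$ be the least gap between distinct values of $\psi$, and put $c_0=a/(4\Lambda^2)$. We claim that
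\begin{equation}\label{eq:gap}
\|\Delta_Ih\|_2\le c_0\quad\Longrightarrow\quad\|\Delta_Ih\|_2\le6\xi .
\end{equation}
Under the hypothesis, the event $\{\Delta_Ih\ne0\}$ has probability at most $(2\Lambda)^{-4}$. By H\"older's inequality, the restriction of $\Delta_Ih_r$ to this event has norm at most $\frac12\|\Delta_Ih_r\|_2$. Its restriction to the complement has norm at most $\|\Delta_I(h-h_r)\|_2\le2\xi$. Hence $\|\Delta_Ih_r\|_2\le4\xi$, which gives \eqref{eq:gap}.

Let $e$ be so small that $12\xi\le c_0$, and put $I_0=\{i:\|\Delta_{\{i\}}h\|_2>c_0\}$. Every $i\in I_0$ has $\|\Delta_{\{i\}}h_r\|_2\ge c_0/2$, while $\sum_i\|\Delta_{\{i\}}h_r\|_2^2\le2r\|\psi\|_\infty^2$. So $|I_0|\le8r\|\psi\|_\infty^2/c_0^2$. Now build any set $I$ disjoint from $I_0$ by adding one position at a time. At each step the triangle inequality gives $\|\Delta_Ih\|_2\le12\xi$, and \eqref{eq:gap} restores the bound $6\xi$.

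We do this for a basis of eigenfunctions with nonzero eigenvalues, and likewise for $g$. These eigenfunctions separate the letters, because $Q$ is reduced. The union of the sets $I_0$ has size at most a constant $k$. Redrawing all other samples changes $f$ or $g$ with probability $O(e)$. Thus $f$ and $g$ agree, outside events of probability $O(e)$, with functions of the same $k$ samples. Replacing them by these functions changes $e(f,g)$ by $O(e)$.

There are only finitely many pairs of functions of $k$ samples. So one pair has $e=0$ and reaches the chosen component of $Q$ with positive probability. For this pair, the component of the output is a common function of $\bX$ and $\bY$. It is constant because $(P^*)^k$ is connected. The law of $f$ is stationary for $T_Q$, so the law of $(f,g)$ is exactly the chosen component. This proves (a).

For rational $P$ and $Q$, the number $k$ is computable. An exhaustive search over the pairs of functions of $k$ samples decides between (a) and (b).\hfill$\blacksquare$

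\subsection{Proof of Theorem~\ref{th:counter}}\label{se:proof4}
The maximal correlation $\rho$ of $Q$ lies in $(0,1)$. Fix a small $\alpha>0$, and let the weights $w_m$, $m\ge1$, be proportional to $m^{-3}$ with sum $\alpha$. With $(U^m,V^m)\sim Q^m$, let a sample of $P$ be
\[
(X,Y)=\begin{cases}
\big((m,U^m),\,(m,V^m)\big)&\text{with probability }\alpha w_m,\\
\big((m,U^m),\,0\big)&\text{with probability }w_m,\\
\big(0,\,(m,V^m)\big)&\text{with probability }w_m,\\
(0,0)&\text{otherwise.}
\end{cases}
\]
The entropy is finite because $\sum_mw_m(m-\log w_m)<\infty$. We call $m$ the label of a nonzero letter.

Among $n^4$ samples, the number for which Alice has label $n$ is binomial with mean of order $n$. She sends the first $\lceil\log n\rceil$ such positions. Bob names the first of them at which he also has label $n$. This takes $O(\log^2n)$ bits. Each listed position succeeds independently with probability $\alpha/(1+\alpha)$, so the probability of failure tends to $0$. The parties output the two strings in the selected sample. The transcript depends only on the labels. Given all labels, the selected strings have law $Q^n$ and are independent of the other samples. So the error is at most the probability of failure.

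We next bound the maximal correlation $\rho_P$ of $P$. After subtracting constants, we may assume that test functions $\varphi(X)$ and $\varphi'(Y)$ vanish at the letter $0$. Since $\Pr\{X\ne0\}=\Pr\{Y\ne0\}\le2\alpha$, the Cauchy--Schwarz inequality gives
\[
|\E\varphi\varphi'|\le\alpha\|\varphi\|_2\|\varphi'\|_2,\qquad
(\E\varphi)^2\le2\alpha\|\varphi\|_2^2,\qquad
(\E\varphi')^2\le2\alpha\|\varphi'\|_2^2 .
\]
Hence $\rho_P\le3\alpha/(1-2\alpha)\le\rho/2$ for small $\alpha$.

Consider a silent protocol with error $\gamma$. By Remark~iii), we may take $n=1$. Let $\psi$ and $\chi$ have mean $0$ and variance $1$ under $Q$, with $\E_Q[\chi|U]=\rho\psi$ and $\E_Q[\psi|V]=\rho\chi$. In the protocol,
\[
\E\psi(U)\chi(V)=\rho+O(\gamma),\qquad \E\psi(U)^2=1+O(\gamma),\qquad \E\chi(V)^2=1+O(\gamma),
\]
with constants that depend only on $Q$. Let $\bar\psi$ and $\bar\chi$ be the conditional means of $\psi(U)$ and $\chi(V)$ given the public coin. The two security conditions give $\E|\bar\chi-\rho\bar\psi|=O(\gamma)$ and $\E|\bar\psi-\rho\bar\chi|=O(\gamma)$. As $\rho<1$, it follows that $\E|\bar\psi|=O(\gamma)$.

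The maximal correlation of a collection of independent pairs is the largest of their maximal correlations \cite{Wit}. So, given the public coin, the two views have maximal correlation at most $\rho_P$. Averaging the resulting bound on the conditional covariance gives $\rho\le\rho_P+O(\gamma)$. Therefore $\gamma$ is bounded below by a positive constant.\hfill$\blacksquare$

\section{Conclusion}
For two honest but curious parties and a source of bounded information density, the two Markov chains that define security leave no use for communication of vanishing rate. On finite alphabets, every secure conversion is either silent or needs $\Omega(n)$ bits, and for rational sources the two cases can be told apart by an algorithm. Finite entropy alone does not carry this law to countable alphabets. We have not determined the best constant in the linear bound. We also leave open whether \eqref{eq:bounded} can be replaced by the moment condition of \cite{Ho}, which bounds $\sum_xP(x|y)(\log P(x|y))^2$ uniformly in $y$ and is violated by the source in Theorem~\ref{th:counter}.

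\begin{thebibliography}{99}
\bibitem{Berger} T. Berger, ``Multiterminal source coding,'' in \emph{The Information Theory Approach to Communications}, G. Longo, Ed. Springer, 1978.
\bibitem{Ho} S.-W. Ho, ``Markov lemma for countable alphabets,'' in \emph{Proc. IEEE ISIT}, 2010, arXiv:1006.0312.
\bibitem{HY} S.-W. Ho and R. W. Yeung, ``On information divergence measures and a unified typicality,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{GMW} O. Goldreich, S. Micali, and A. Wigderson, ``How to play any mental game,'' in \emph{Proc. STOC}, 1987.
\bibitem{Kilian} J. Kilian, ``Founding cryptography on oblivious transfer,'' in \emph{Proc. STOC}, 1988.
\bibitem{WW} S. Wolf and J. Wullschleger, ``New monotones and lower bounds in unconditional two-party computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{PP} V. M. Prabhakaran and M. M. Prabhakaran, ``Assisted common information with an application to secure two-party sampling,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
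\bibitem{BCG} E. Boyle, G. Couteau, N. Gilboa, Y. Ishai, L. Kohl, and P. Scholl, ``Efficient pseudorandom correlation generators: Silent OT extension and more,'' in \emph{Proc. CRYPTO}, 2019.
\bibitem{KMN1} H. Amini Khorasgani, H. K. Maji, and H. H. Nguyen, ``Secure non-interactive simulation: Feasibility and rate,'' in \emph{Proc. EUROCRYPT}, 2022.
\bibitem{KMN2} H. Amini Khorasgani, H. K. Maji, and H. H. Nguyen, ``Secure non-interactive simulation from arbitrary joint distributions,'' in \emph{Proc. TCC}, 2022.
\bibitem{ANP} P. Agarwal, V. Narayanan, S. Pathak, M. Prabhakaran, V. M. Prabhakaran, and M. A. Rehan, ``Secure non-interactive reduction and spectral analysis of correlations,'' in \emph{Proc. EUROCRYPT}, 2022.
\bibitem{BMNP} K. Bhushan, A. K. Misra, V. Narayanan, and M. Prabhakaran, ``Secure non-interactive reducibility is decidable,'' in \emph{Proc. TCC}, 2022.
\bibitem{IKNZ} Y. Ishai, M. Kelkar, V. Narayanan, and L. Zafar, ``One-message secure reductions: On the cost of converting correlations,'' in \emph{Proc. CRYPTO}, 2023.
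\bibitem{STW} M. Sudan, H. Tyagi, and S. Watanabe, ``Communication for generating correlation: A unifying survey,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{GK} P. G\'acs and J. K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, vol.~2, 1973.
\bibitem{Marton} K. Marton, ``Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration,'' \emph{Ann. Probab.}, vol.~24, 1996.
\bibitem{MOS} E. Mossel, K. Oleszkiewicz, and A. Sen, ``On reverse hypercontractivity,'' \emph{Geom. Funct. Anal.}, vol.~23, 2013.
\bibitem{AG} R. Ahlswede and P. G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol.~4, 1976.
\bibitem{Nair} C. Nair, ``Equivalent formulations of hypercontractivity using information measures,'' in \emph{Proc. Int. Zurich Seminar on Communications}, 2014.
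\bibitem{KS} G. Kindler and S. Safra, ``Noise-resistant Boolean functions are juntas,'' manuscript, 2002.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\bibitem{Wit} H. S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, 1975.
\end{thebibliography}

\end{document}
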